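# A Short Proof of Global SCF Convergence for Ratio Trace Wasserstein Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Liu, Cai, Chen and Li on the global linear convergence of the self-consistent field iteration for eigenvector-dependent generalized eigenvalue problems. The constants and the rate are unchanged, and contraction holds from the first step. The original proof imports two perturbation theorems for definite matrix pairs. Ours uses one Sylvester equation, a dimension count, and a bound on the angle subtended by a line segment. Its only input beyond basic linear algebra is the convexity of the numerical range. Local convergence and the application to Wasserstein Discriminant Analysis follow from the same estimate.

## 1 Introduction

Wasserstein Discriminant Analysis (WDA) [5] looks for a subspace that separates labeled data, with pairs of samples weighted by optimal transport. Liu, Cai, Chen and Li [9] recast it as a generalized eigenvalue problem whose matrices depend on the unknown subspace, and solved that problem by the self-consistent field (SCF) iteration. Their main theorem says that SCF converges linearly when a gap between the arctangents of the eigenvalues is large enough.

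The proof in [9], which is the only one we know, bounds each step of the iteration by the previous step, as Cai, Zhang, Bai and Li [2] did for the standard eigenvalue problem. Its difficulty lies in two quoted results: Sun's $\sin\Theta$ theorem for definite pairs [13], and an eigenvalue perturbation bound of the type due to Stewart [12]. It also needs a spectral shift and a trigonometric evaluation of Sun's three-parameter constant. Later work addresses other questions, such as local rates for the standard problem [1] and a different algorithm for trace ratio WDA [11].

In this paper we prove the one-step bound directly, without either quoted result, the shift, or Sun's constant. After a rotation and possibly a sign change, one angle $\theta$ controls the estimate. The eigenvector norms lose a factor $1/\cos\theta$, the eigenvalue gap gains the same factor, and the two cancel. The argument also avoids three steps of the original proof that do not hold as printed (see the remark in Section 5).

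Several ingredients are classical. The rotation of a definite pair comes from Crawford [3] and Stewart [12], and the dimension count is the usual min-max argument. Bounding subspace angles through a Sylvester equation is the method of Davis and Kahan [4], carried over to matrix pairs in [13, 8, 6]. Norms of normalized eigenvectors serve as condition numbers in [10]. Our contribution is the combination in Lemma 3, together with the planar inequality of Lemma 2, which produces exactly the hypothesis of [9]. We do not reprove Sun's theorem, which allows more general splittings of the spectrum than SCF needs.

**Notations.** Throughout, $1\le p<d$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The real $d\times p$ matrices with orthonormal columns form the set $\mathbb{O}^{d\times p}$. A *pair* $(A,B)$ consists of real symmetric $d\times d$ matrices with $B\succ0$. It has an eigenvector matrix $V=[v_1,\dots,v_d]=[V_1,V_2]$, where $V_1$ has $p$ columns, such that

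$$V^TBV=I,\qquad V^TAV=\operatorname{diag}(\Lambda_1,\Lambda_2)=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d.$$

Its *eigenangles* are $\mu_j=\arctan\lambda_j=\arg\big(v_j^T(B+iA)v_j\big)$.

## 2 Methodology

### 2.1 Background

Let $x_i^\ell$ be the samples of class $\ell$, and put $D_{ij}^{\ell,m}=(x_i^\ell-x_j^m)(x_i^\ell-x_j^m)^T$. For $\mathbf P\in\mathbb O^{d\times p}$, let $\mathbf T^{\ell,m}(\mathbf P)=[t_{ij}^{\ell,m}(\mathbf P)]$ be the entropy-regularized optimal transport plan between classes $\ell$ and $m$ after projection by $\mathbf P$. WDA uses the between-class and within-class matrices

$$\mathbf C_b(\mathbf P)=\sum_{\ell<m}\sum_{i,j}t_{ij}^{\ell,m}(\mathbf P)D_{ij}^{\ell,m},\qquad \mathbf C_w(\mathbf P)=\sum_{\ell}\sum_{i,j}t_{ij}^{\ell,\ell}(\mathbf P)D_{ij}^{\ell,\ell}.$$

### 2.2 The SCF Iteration

More generally, let $(A(\mathbf P),B(\mathbf P))$ be a pair that depends only on the column space of $\mathbf P\in\mathbb O^{d\times p}$. Denote its eigenangles by $\mu_j(\mathbf P)$. Let $\mathbf P^+$ be an orthonormal basis for the column space of its block $V_1$, with ties between eigenvalues broken arbitrarily. The SCF iteration is

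$$\mathbf P_{k+1}=\mathbf P_k^+,\qquad k=0,1,\dots.$$

We call $\mathbf P^*$ a *solution* if $(\mathbf P^*)^+$ and $\mathbf P^*$ span the same subspace. The algorithm **WDA-eig** of [9] is the case $(A,B)=(\mathbf C_b,\mathbf C_w)$.

## 3 Analysis

We state the results for general SCF first and for WDA afterwards. The proofs are in Sections 5–7.

### 3.1 Convergence of SCF

**Definitions.** Suppose the column spaces of $X$ and $Y$ have equal dimension, and let $\Pi_X,\Pi_Y$ be the orthogonal projectors onto them. The sine of their largest canonical angle is

$$\|\sin\Theta(X,Y)\|=\max_{x\in\operatorname{span}X,\ \|x\|=1}\operatorname{dist}(x,\operatorname{span}Y)=\|\Pi_X-\Pi_Y\|.\tag{1}$$

For the last equality, write $\Pi_X-\Pi_Y=\Pi_X(I-\Pi_Y)-(I-\Pi_X)\Pi_Y$. Both terms have norm $\|\sin\Theta(X,Y)\|$, and their column spaces are orthogonal, as are their row spaces.

The Crawford number of a pair is

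$$c(A,B)=\min_{x\in\mathbb C^d,\ \|x\|=1}|x^*(A+iB)x|.$$

This is the standard definition; the formula in Section 3.1 of [9] omits the modulus and the conjugation. Set

$$c=\min_{\mathbf P}c(A(\mathbf P),B(\mathbf P)),\qquad C=\max_{\mathbf P}\sqrt{\|A(\mathbf P)^2+B(\mathbf P)^2\|},\qquad s_k=\|\sin\Theta(\mathbf P_k,\mathbf P_{k-1})\|.$$

The assumptions are those of [9].

**A1:** There are $\xi_a,\xi_b>0$ such that, for all $\mathbf P,\mathbf Q\in\mathbb O^{d\times p}$,

$$\|A(\mathbf P)-A(\mathbf Q)\|\le\xi_a\|\sin\Theta(\mathbf P,\mathbf Q)\|,\qquad \|B(\mathbf P)-B(\mathbf Q)\|\le\xi_b\|\sin\Theta(\mathbf P,\mathbf Q)\|.$$

**A2:** There is $\eta>0$ such that $\mu_p(\mathbf P_k)-\mu_{p+1}(\mathbf P_k)\ge\eta$ for all $k\ge1$.

Write $\xi=\sqrt{\xi_a^2+\xi_b^2}$. Under **A1**, compactness gives $c>0$. Also $c\le C$, because $|x^*(A+iB)x|^2\le\|Ax\|^2+\|Bx\|^2$ for unit $x$.

**Theorem 1. (Global Convergence)** *Assume **A1** and **A2**, and suppose that for some $\rho>1$,*

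$$\eta\ge\arcsin(\rho C\xi/c^2)+\arctan(s_1\xi/c).\tag{2}$$

*Then $s_{k+1}\le s_k/\rho$ for every $k\ge1$. Moreover, there is a solution $\mathbf P^*$ with*

$$\|\sin\Theta(\mathbf P_k,\mathbf P^*)\|\le\frac{s_1\,\rho^{1-k}}{\rho-1}\qquad(k\ge0).\tag{3}$$

As in [9], condition (2) presupposes that the argument of the arcsine is at most $1$. Theorem 1 of [9] also assumes strict inequality in (2) and $s_1\xi<c$, so it is contained in the statement above.

For the local result, the gap is required only at a given solution $\mathbf P^*$.

**A3:** There is $\eta>0$ such that $\mu_p(\mathbf P^*)-\mu_{p+1}(\mathbf P^*)\ge\eta$.

**Theorem 2. (Local Convergence)** *Put $\hat s_k=\|\sin\Theta(\mathbf P_k,\mathbf P^*)\|$. Assume **A1** and **A3**, and suppose that (2) holds for some $\rho>1$ with $\hat s_0$ in place of $s_1$. Then $\hat s_{k+1}\le\hat s_k/\rho$ for every $k\ge0$.*

### 3.2 Analysis for Supervised WDA

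**Corollary 1.** *Suppose that $\mathbf C_w(\mathbf P)\succ0$ and $\|\mathbf T^{\ell,m}(\mathbf P)-\mathbf T^{\ell,m}(\mathbf Q)\|\le\xi^{\ell,m}\|\sin\Theta(\mathbf P,\mathbf Q)\|$ for all $\mathbf P,\mathbf Q$, with constants $\xi^{\ell,m}>0$. Put*

$$\xi_a=\sum_{\ell<m}\xi^{\ell,m}\Big\|\sum_{i,j}D_{ij}^{\ell,m}\Big\|,\qquad \xi_b=\sum_\ell\xi^{\ell,\ell}\Big\|\sum_{i,j}D_{ij}^{\ell,\ell}\Big\|.$$

*If **A2** and (2) hold for some $\rho>1$, then the conclusions of Theorem 1 hold for **WDA-eig**.*

## 4 Conclusion

The three convergence results of [9] follow, with their original constants, from one elementary estimate for two nearby pairs. That estimate needs an eigenvalue gap for only one of the pairs. The sum of an arcsine and an arctangent in its hypothesis is a bound on the angle subtended by a segment through a point of the unit circle.

## 5 Proof of Theorem 1. (Global Convergence of SCF)

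We use the Toeplitz–Hausdorff theorem [7, Chapter 1]: the numerical range $\{x^*Zx: x\in\mathbb C^d,\ \|x\|=1\}$ of any complex square matrix $Z$ is convex. For a pair $(A,B)$, the numerical range of $B+iA$ lies in the open right half-plane. Its point nearest the origin is therefore $c(A,B)e^{i\gamma}$ for some $|\gamma|<\pi/2$, and the supporting line at that point gives

$$B\cos\gamma+A\sin\gamma\succeq c(A,B)\,I.\tag{4}$$

In the lemmas below, $(A,B)$ and $(\tilde A,\tilde B)=(A+E,B+F)$ are pairs with

$$\|A^2+B^2\|\le C^2,\qquad\|\tilde A^2+\tilde B^2\|\le C^2,\qquad\|E^2+F^2\|\le\epsilon^2.\tag{5}$$

The last condition says that the block row $[E,F]$ has norm at most $\epsilon$. Tildes mark quantities of the second pair.

The first lemma reduces the problem to bounding two eigenvector norms and one gap.

**Lemma 1.** *If $g=\lambda_p-\tilde\lambda_{p+1}>0$, then*

$$\|\sin\Theta(V_j,\tilde V_j)\|\le\frac{C\epsilon}{g}\,\|V_1\|^2\,\|\tilde V_2\|^2\qquad(j=1,2).$$

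*Proof.* Put $X=V_1$, $Y=\tilde V_2$, $M=\operatorname{diag}(\mu_1,\dots,\mu_p)$ and $S=Y^T\tilde BX\cos M$. Since $AX\cos M=BX\sin M$ and $Y^T\tilde A=\tilde\Lambda_2Y^T\tilde B$,

$$S\Lambda_1-\tilde\Lambda_2S=Y^T\,[E,F]\begin{bmatrix}-X\cos M\\ X\sin M\end{bmatrix}.$$

The right side has norm at most $\epsilon\|X\|\|Y\|$. Take unit singular vectors $a,b$ with $Sa=\|S\|b$ and $S^Tb=\|S\|a$. Then

$$g\|S\|\le\|S\|\,(a^T\Lambda_1a-b^T\tilde\Lambda_2b)=b^T(S\Lambda_1-\tilde\Lambda_2S)a\le\epsilon\|X\|\|Y\|.$$

Write a unit vector of $\operatorname{span}X$ as $x=X(\cos M)z$. Then $X^TBx=(\cos M)z$ and $X^TAx=(\sin M)z$, so

$$\|z\|^2=\|X^TBx\|^2+\|X^TAx\|^2\le C^2\|X\|^2.$$

Because $\tilde V\tilde V^T\tilde B=I$, the vector $x-YSz=x-YY^T\tilde Bx$ lies in $\operatorname{span}\tilde V_1$. Hence

$$\operatorname{dist}(x,\operatorname{span}\tilde V_1)\le\|Y\|\|S\|\|z\|\le C\epsilon\|X\|^2\|Y\|^2/g,$$

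which is the case $j=1$. For $j=2$, apply this case to $(-\tilde A,\tilde B)$ and $(-A,B)$ with $d-p$ in place of $p$. This exchanges $X$ and $Y$ and preserves $g$. □

The second lemma is plane geometry.

**Lemma 2.** *If $|\theta|<\pi/2$ and $0\le t\le u\le1$, then*

$$\arg(e^{i\theta}+iu)-\arg(e^{i\theta}-it)\le\arcsin u+\arctan t.$$

*Proof.* The left side is the total angle subtended at the origin by two segments, of lengths $u$ and $t$, that leave $e^{i\theta}$ in opposite directions. A segment of length $r\le1$ leaving $e^{i\theta}$ lies in the disc of radius $r$ about that point, so it subtends at most $\arcsin r$. One of the two segments has a nonnegative component along $e^{i\theta}$. The endpoint of that segment has component at least $1$ along $e^{i\theta}$ and at most $r$ across it, so the segment subtends at most $\arctan r$.

The total is thus bounded by $\arcsin u+\arctan t$ or by $\arctan u+\arcsin t$. The first bound is at least the second, since $\arcsin-\arctan$ is increasing on $[0,1]$. □

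The third lemma combines the first two.

**Lemma 3.** *Suppose that both pairs have Crawford number at least $c>0$, that $t=\epsilon/c<u\le1$, and that*

$$\mu_p-\mu_{p+1}\ge\arcsin u+\arctan t.\tag{6}$$

*Then $\|\sin\Theta(V_j,\tilde V_j)\|\le C\epsilon/(c^2u)$ for $j=1,2$.*

*Proof.* **Normalization.** Take $\gamma$ from (4), and multiply both $B+iA$ and $\tilde B+i\tilde A$ by $e^{-i\gamma}$. This preserves the Crawford numbers and the three sums of squares in (5). The new real parts satisfy $B\succeq cI$ and $\tilde B\succeq(c-\epsilon)I\succ0$. The eigenvectors are unchanged up to scaling, and every eigenangle is shifted by $-\gamma$. So neither the hypotheses nor the conclusion changes.

Now let $\tilde\gamma$ be the angle in (4) for the new pair $(\tilde A,\tilde B)$. Replacing $A,\tilde A,p$ by $-A,-\tilde A,d-p$ preserves the hypotheses, exchanges the claims for $j=1$ and $j=2$, and negates $\tilde\gamma$. We may therefore assume

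$$B\succeq cI,\qquad \tilde B\cos\tilde\gamma+\tilde A\sin\tilde\gamma\succeq cI,\qquad 0\le\tilde\gamma<\pi/2.$$

**Eigenvector norms.** Put $\theta=\tilde\mu_{p+1}$. We have $cV_1^TV_1\preceq V_1^TBV_1=I$. Since $\tilde\Lambda_2\preceq(\tan\theta)I$ and $\sin\tilde\gamma\ge0$, we also have

$$c\,\tilde V_2^T\tilde V_2\preceq I\cos\tilde\gamma+\tilde\Lambda_2\sin\tilde\gamma\preceq\frac{\cos(\theta-\tilde\gamma)}{\cos\theta}\,I.$$

Thus

$$\|V_1\|^2\|\tilde V_2\|^2\le\frac1{c^2\cos\theta}.\tag{7}$$

**The gap.** The spans of $v_{p+1},\dots,v_d$ and of $\tilde v_1,\dots,\tilde v_{p+1}$ have dimensions summing to $d+1$. So they share a vector $x$ with $x^TBx=1$. It satisfies $\|x\|^2\le1/c$, $x^TAx\le\lambda_{p+1}$ and $x^T\tilde Ax\ge(\tan\theta)\,x^T\tilde Bx$. As $\|E\cos\theta-F\sin\theta\|\le\epsilon$,

$$0\le x^T(\tilde A\cos\theta-\tilde B\sin\theta)x\le\lambda_{p+1}\cos\theta-\sin\theta+t.$$

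This says that $\mu_{p+1}\ge\arg(e^{i\theta}-it)$. By (6) and Lemma 2, $\mu_p\ge\arg(e^{i\theta}+iu)$. Taking tangents gives

$$g=\lambda_p-\tan\theta\ge\frac{u}{\cos\theta}.\tag{8}$$

Substituting (7) and (8) into Lemma 1 proves the claim. □

*Proof of Theorem 1.* Put $u=\rho C\xi/c^2\le1$. Given $\mathbf P,\mathbf Q$, let $s=\|\sin\Theta(\mathbf P,\mathbf Q)\|\le1$. By **A1**, the pairs at $\mathbf P$ and $\mathbf Q$ satisfy (5) with $\epsilon=\xi s$. Also $\epsilon/c<u$, because $c\le C$ and $\rho>1$. Lemma 3 therefore gives

$$\mu_p(\mathbf P)-\mu_{p+1}(\mathbf P)\ge\arcsin u+\arctan(s\xi/c)\quad\Longrightarrow\quad\|\sin\Theta(\mathbf P^+,\mathbf Q^+)\|\le\frac s\rho.\tag{9}$$

By **A2** and (2), the premise holds whenever $\mathbf P=\mathbf P_k$ with $k\ge1$ and $s\le s_1$. Taking $\mathbf Q=\mathbf P_{k-1}$, we obtain by induction $s_{k+1}\le s_k/\rho\le s_1$ for all $k\ge1$.

By (1), the projectors $\mathbf P_k\mathbf P_k^T$ form a Cauchy sequence. Their limit is a rank-$p$ orthogonal projector $\mathbf P^*(\mathbf P^*)^T$, and summing $s_j\le s_1\rho^{1-j}$ over $j>k$ gives (3). For large $k$, (9) applies with $\mathbf P=\mathbf P_k$ and $\mathbf Q=\mathbf P^*$. It shows that the span of $\mathbf P_{k+1}$ also converges to that of $(\mathbf P^*)^+$, so $\mathbf P^*$ is a solution. □

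**Remark.** The proof above avoids the following three problems in [9].

1. Lemma 2 of [9] bounds the change in each eigenangle by $\arctan(\epsilon/c(A,B))$. For $A=0$, $B=I$, $E=I/2$, $F=-I/2$, the change is $\pi/4$, which exceeds $\arctan(1/\sqrt2)$. The general bound needs an arcsine.
2. Adding a multiple of $B$ to make $A$ positive definite preserves the iterates, but it changes $\eta$, $c$, $C$ and $\xi_a$.
3. Equation (11) of [9] evaluates Sun's constant with $q(\gamma)=1$, whereas the lemma quoted there prescribes $q(\gamma)=\sqrt2$ for the chosen $\gamma>0$.

## 6 Proof of Theorem 2. (Local Convergence of SCF)

*Proof.* The derivation of (9) did not use **A2**. Apply (9) with $\mathbf P=\mathbf P^*$ and $\mathbf Q=\mathbf P_k$. By **A3** and the hypothesis on $\eta$, its premise holds whenever $\hat s_k\le\hat s_0$. Since $\mathbf P^*$ is a solution, its conclusion reads $\hat s_{k+1}\le\hat s_k/\rho$. The theorem follows by induction on $k$. □

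## 7 Proof of Corollary 1. (Convergence of WDA-eig)

*Proof.* As in [9], it suffices to check **A1**. Let $s=\|\sin\Theta(\mathbf P,\mathbf Q)\|$. Every entry of $\mathbf T^{\ell,m}(\mathbf P)-\mathbf T^{\ell,m}(\mathbf Q)$ has modulus at most $\xi^{\ell,m}s$, and $D_{ij}^{\ell,m}\succeq0$. Hence

$$\pm\sum_{i,j}\big(t_{ij}^{\ell,m}(\mathbf P)-t_{ij}^{\ell,m}(\mathbf Q)\big)D_{ij}^{\ell,m}\preceq\xi^{\ell,m}s\sum_{i,j}D_{ij}^{\ell,m}.$$

Taking norms and summing over $\ell<m$, and separately over $\ell=m$, gives **A1** with the stated $\xi_a$ and $\xi_b$. Theorem 1 now applies. □
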